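# EFFICIENCY VERSUS LARGE DEVIATIONS FOR AVERAGED ROBBINS–MONRO PROCESSES WITH BOUNDED REGRESSION FUNCTION AND GAUSSIAN ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Robbins–Monro (RM) process $X_{n+1}=X_n-a_nY_n$ seeks the root, $\theta$, of a regression function, $M$. Ruppert (1988) proved that slowly decreasing gains make the mean of the iterates efficient, and he also recommended such gains for their large-deviation behavior. This paper studies how far the two aims can be pursued. The errors are i.i.d. $N(0,\sigma^2)$, and $M$ is bounded, monotone, and mildly regular. We allow every deterministic positive gain sequence with $a_n\to0$ and $\Sigma a_n=\infty$. We allow every average $T_n$ of the iterates with deterministic weights, of either sign, whose weight on the starting point tends to 0.

Let $m=\min|M(\pm\infty)|$. For each $c>0$, the best bound attainable at all large sample sizes is exactly
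$$P(|T_n-\theta|>c)\le\exp\Big\{-(1+o(1))\frac{m^2}{2\sigma^2}\,\frac{n}{\log n}\Big\}.$$
Along a sparse, prescribed sequence of sample sizes the best exponent is four times as large, and requiring asymptotic efficiency $\gamma$ multiplies that exponent by exactly $1-\gamma$. A fully efficient average can reach any exponent that is $o(n/\log n)$, and no other. The optimal gains are cyclic. With nonincreasing gains, the best exponent attainable at all large $n$ has order only $n^{4/5}$.

## 1. INTRODUCTION.

An experiment at level $x$ yields a response with mean $M(x)$. To locate the solution $\theta$ of $M(\theta)=0$, Robbins and Monro (1951) observe the response $Y_n$ at level $X_n$ and move to
$$X_{n+1}=X_n-a_nY_n .$$
Ruppert (1988) showed that the arithmetic mean of the iterates is asymptotically efficient when $a_n=Dn^{-\alpha}$ and $1/2<\alpha<1$; see also Polyak and Juditsky (1992). No knowledge of $M$ is needed to choose the gains or the weights.

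Ruppert gave a second argument for slow gains, which concerns bounded $M$ such as the logistic curve in his simulations. With $\alpha=1$, the probability of missing $\theta$ by a fixed amount can decay very slowly. He contrasted a bound of Komlós and Révész (1972) for that case with the bound $\exp(-\eta n^{2\alpha-1})$ of Berger (1978) for $\alpha<1$. Both are for the last iterate and bounded errors. This raises two questions. How small can the probability be made if we choose both the gains and the average? And is the best choice compatible with efficiency?

Later work gives bounds for particular procedures. When $M$ is strongly monotone, and therefore unbounded, the decay can be exponential (Frikha and Menozzi (2012); Bajović, Jakovetić, and Kar (2023)). On a bounded domain, Law, Walton, and Yang (2022) obtain exponents of order $n^\alpha$. Van Parys (2026) finds an optimal exponent, linear in $n$, for a subgradient method tuned in advance to the sample size and the radius of the problem. Khodadadian and Zubeldia (2025) transfer concentration bounds from iterates to averages. Armacki et al. (2026) obtain the exponent $n/\log n$ for the smallest gradient along the path under bounded noise, with a converse of order $n$. I know of no earlier result that optimizes over all gains and weights in the present setting.

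Here the first question is answered for Gaussian errors, including the constant. Put $v_n=2m^2n/(\sigma^2\log n)$. Every average with asymptotic efficiency at least $\gamma$ satisfies
$$\gamma+\frac{-\log P(|T_n-\theta|>c)}{v_n}\le1+o(1). \tag{1}$$
Thus no average is exponentially consistent, and Ruppert's two aims conflict. Every point on the boundary of (1) is attained along sparse sample sizes. If the procedure must perform well at every large $n$, the best value of the second term is exactly $1/4$.

Several ingredients have precedents. Duffy and Meyn (2010) study how one long excursion spoils the mean of a reflected random walk. Geometrically decreasing gains are analyzed by Ge et al. (2019), and cyclic gains are used by Loshchilov and Hutter (2017). A factor 4 is the known price of making an algorithm interruptible by restarting it (Russell and Zilberstein (1991); Zilberstein, Charpillet, and Chassaing (2003)). Lemma 4.5 extends that bound to partial restarts, which an arbitrary gain sequence can perform.

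Section 2 lists the assumptions and defines the cyclic gains. The results are stated in section 3 and proved in section 4. Section 5 describes their limits.

## 2. NOTATION, DEFINITIONS, AND ASSUMPTIONS.

$[x]$ is the integer part of $x$, $x^+=\max(x,0)$, and $\Phi$ is the standard normal distribution function. $C$ and $\eta$ denote positive constants that may change from line to line.

**ASSUMPTION 2.1:** Let $X_1$ be a constant, let $\epsilon_1,\epsilon_2,\dots$ be i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, and let
$$X_{n+1}=X_n-a_n\{M(X_n)+\epsilon_n\}, \tag{1}$$
where the $a_n$ are positive constants with $a_n\to0$ and $\Sigma a_n=\infty$.

**ASSUMPTION 2.2:** Let $M$ be bounded, nondecreasing, and Lipschitz, with $M(x)-M(\pm\infty)=O(1/|x|)$ as $x\to\pm\infty$. Let $M(\theta)=0$, let $M$ be $C^2$ near $\theta$, and let $\beta=\dot M(\theta)>0$.

**DEFINITIONS 2.3:** A *weighted average* is an estimator
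$$T_n=\sum_{i=1}^{n+1}w_{ni}X_i,$$
where the $w_{ni}$ are real constants with $\sum_iw_{ni}=1$ and $w_{n1}\to0$. Define
$$R_n(c)=-\log P(|T_n-\theta|>c),\qquad m=\min\{M(\infty),-M(-\infty)\},\qquad v_n=\frac{2m^2n}{\sigma^2\log n}.$$
Let $\mathcal N$ be an infinite set of sample sizes and let $0\le\gamma\le1$. We say that $T_n$ has *efficiency at least $\gamma$ along $\mathcal N$* if, for every $y>0$,
$$\limsup_{n\in\mathcal N}P(n^{1/2}|T_n-\theta|>y)\le2\Phi(-y\beta\gamma^{1/2}/\sigma). \tag{1}$$
If $\mathcal N$ is not mentioned, it is the set of all positive integers.

**REMARKS 2.4:** Condition (2.3.1) holds if $n^{1/2}(T_n-\theta)$ has the limit law $N(0,\sigma^2/(\gamma\beta^2))$. It is no restriction when $\gamma=0$. The condition $w_{n1}\to0$ excludes the lucky guess $T_n=X_1=\theta$.

**DEFINITION 2.5:** Take $D>0$ and integers $N_0<G_1<N_1<G_2<\cdots$. Put $b_r=G_r-N_{r-1}$ and $L_r=\log N_r$. Suppose that $N_r\ge\frac32N_{r-1}$ and $b_r\ge N_rL_r^{-1/10}$ for large $r$. Let
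$$p_r=[N_rL_r^{-1/8}],\qquad \bar a_r=DN_r^{-1/2}\exp(L_r^{1/2}),\qquad \underline a_r=DL_r^{1/2}/N_r .$$
The *cyclic gains* are defined on the $r$th cycle, $N_{r-1}<i\le N_r$, as follows. They equal $\bar a_r$ for the first $p_r$ steps. They then decrease geometrically, reach $\underline a_r$ at step $G_r-p_r$, and keep that value through step $N_r$. This makes sense for large $r$, and the finitely many remaining gains are set equal to $D$. Only iterates with indices in
$$I_r=\{i:G_r<i\le N_r\}$$
will be averaged.

## 3. MAIN RESULTS.

**THEOREM 3.1:** Assume 2.1 and 2.2. Let $T_n$ be any weighted average and let $c>0$. If $T_n$ has efficiency at least $\gamma$ along $\mathcal N$, then
$$\limsup_{n\in\mathcal N}R_n(c)/v_n\le1-\gamma. \tag{1}$$
If $\mathcal N$ contains all large integers, then also
$$\liminf_{n\to\infty}R_n(c)/v_n\le(1-\gamma)/4. \tag{2}$$

**THEOREM 3.2:** In each case below there are cyclic gains and nonnegative weights, not depending on $M$, $\sigma$, or $X_1$, for which the assertion holds under 2.1 and 2.2 for every $c>0$.

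(a) Given $0\le\gamma\le1$ and $\mathcal N=\{N_r\}$ with $N_{r-1}/N_r\to0$, the efficiency is at least $\gamma$ along $\mathcal N$, and $R_n(c)/v_n\to1-\gamma$ along $\mathcal N$.

(b) Given $0\le\gamma<1$, the efficiency is at least $\gamma$, and $\liminf_{n\to\infty} R_n(c)/v_n\ge(1-\gamma)^3/4$.

(c) Given positive $u_n=o(n/\log n)$, we have $n^{1/2}(T_n-\theta)\xrightarrow{\mathscr D}N(0,\sigma^2/\beta^2)$ and $R_n(c)/u_n\to\infty$.

**COROLLARY 3.3:** Assume 2.1 and 2.2, and let $c>0$. Then
$$\max_{\text{gains, weights}}\ \liminf_{n\to\infty}\ \frac{\log n}{n}R_n(c)=\frac{m^2}{2\sigma^2}. \tag{1}$$
For positive $u_n$, some gains and weights give both efficiency 1 and $R_n(c)\ge u_n$ for all large $n$ if and only if $u_n=o(n/\log n)$.

**THEOREM 3.4:** Assume 2.1 and 2.2, and let $c>0$.

(a) If the gains are nonincreasing, then $\liminf n^{-4/5}R_n(c)<\infty$ for every weighted average.

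(b) If $a_n=Dn^{-3/5}$, then $\liminf n^{-4/5}R_n(c)>0$ for the mean of $\{X_{i+1}:n/2<i\le n\}$.

(c) If $a_n=Dn^{-\alpha}$ with $1/2<\alpha<1$, then $R_n(c)=O(n^{2(1-\alpha)/(2-\alpha)})$ for the mean of $X_1,\dots,X_{n+1}$.

**PROPOSITION 3.5:** Assume 2.1 and 2.2 with $a_n=Dn^{-1/3}$, and let $\tilde X_n$ be a median of $X_1,\dots,X_n$. For each $c>0$ there is $\eta>0$ such that $P(|\tilde X_n-\theta|>c)\le\exp(-\eta n)$ for large $n$.

**DISCUSSION 3.6:** The constants can be understood as follows. With probability about $\exp(-R)$, the first error throws the process a distance of order $R^{1/2}$. Since $M$ is bounded, recovery requires a total gain of that order, which is roughly $n^{1/2}$. But large gains make new excursions easy, so the gains must be reduced before averaging begins. If they decay with time constant $\tau$, the process can be stranded far from $\theta$ with probability about $\exp(-m^2\tau/\sigma^2)$. The reduction takes $\frac12\tau\log n$ steps, and these steps are lost to the average. This gives (3.1.1). As $n$ grows the reduction must be repeated with a larger $\tau$, which produces the factor 4 in (3.1.2).

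Proposition 3.5 shows that the barrier belongs to averaging: a nonlinear function of the iterates can be exponentially consistent.

## 4. PROOFS AND TECHNICAL COMPLEMENTS.

Assume 2.1 and 2.2 throughout. By translation and reflection we may take $\theta=0$ and $m=M(\infty)$. Replacing $(M,\epsilon_i,a_i)$ by $(M/\sigma,\epsilon_i/\sigma,\sigma a_i)$, we may take $\sigma=1$; in the constructions this only changes $D$. Put $\xi_i=-\epsilon_i$, $B=\sup|M|$, and
$$S(j,g)=\sum_{i=j+1}^ga_i,\qquad Q(j,g)=\sum_{i=j+1}^ga_i^2,\qquad w(f)=\sum_{i=1}^{n+1}w_{ni}f_i .$$

**Lemma 4.1:** $X_n\to0$ in probability.

**Proof:** Fix $h,s>0$ and let $\mu=M(h)>0$. Treating $X_i\ge h$ and $X_i<h$ separately gives, for large $i$,
$$Ee^{sX_{i+1}}\le(1-sa_i\mu/2)Ee^{sX_i}+3sa_iBe^{sh}.$$
Since $\Sigma a_i=\infty$, we get $\limsup Ee^{sX_i}\le6Be^{sh}/\mu$. Hence $\limsup P(X_i>2h)\le6Be^{-sh}/\mu$. Let $s\to\infty$. The lower tail is handled in the same way. □

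Say that $X'$ has *drift* $d$ if $X_1'=X_1$ and
$$X'_{i+1}=X'_i+a_i\{\xi_i+d_i-M(X_i')\},$$
where $d_i$ is a function of $\xi_1,\dots,\xi_{i-1}$. The *energy* of the drift is $\sum_{i\le n}d_i^2$.

**Lemma 4.2:** Suppose that $P(|T_n|>c)\le e^{-R}$ and $0<\rho<R$. If $X'$ has drift $d$, then
$$P(|w(X')|>c)\le P\Big(\sum_{i\le n}d_i^2>2\rho\Big)+e^{-(R-\rho)/2}+\frac{8\rho}{(R-\rho)^2}. \tag{1}$$
If $f$ is deterministic and $f_1=0$, then $X'+f$ has drift
$$d_i+(f_{i+1}-f_i)/a_i+M(X_i'+f_i)-M(X_i'). \tag{2}$$
If the right side of (1) is less than $1/2$ for both $X'$ and $X'+f$, then
$$|w(f)|\le2c. \tag{3}$$

**Proof:** Set the drift to zero from the first index at which its accumulated energy would exceed $2\rho$. This changes $X'$ only on the first event on the right of (1), so we may assume that the energy is at most $2\rho$.

Let $Z=\sum_{i\le n} d_i\xi_i$. Under the probability with density $\exp(-Z-\frac12\sum d_i^2)$, the $\xi_i+d_i$ are i.i.d. standard normal. Therefore
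$$e^{-R}\ge e^{-\rho-(R-\rho)/2}\,P\{|w(X')|>c,\ Z\le(R-\rho)/2\}.$$
Since $EZ^2\le2\rho$, Chebyshev's inequality gives (1). Formula (2) follows by substitution. Under the last hypothesis, $w(X')$ and $w(X')+w(f)$ both lie in $[-c,c]$ with positive probability, which gives (3). □

Call an index $g\ge1$ *$(\tau,H)$-safe* if
$$2\tau Q(j,g)\le\{S(j,g)+H\}^2\quad\text{for all }0\le j<g .$$
This property is preserved when $\tau$ decreases or $H$ increases. The *ramp* of a block $\mathcal B$ of consecutive indices is the sequence
$$\phi_i=\sum_{l\in\mathcal B,\ l<i}a_l\Big/\sum_{l\in\mathcal B}a_l .$$
The next lemma removes the weights from the problem.

**Lemma 4.3:** Let $K>0$ and $0<\delta<1$. Suppose that $T_n$ has efficiency at least $\gamma$ along $\mathcal N$, and that $R_n(c)\ge Kv_n$ for large $n\in\mathcal N$. Put
$$\tau_n=2(1-\delta)Kn/\log n,\qquad H_n=(\log n)^6 .$$
Then for all large $n\in\mathcal N$ there is a $(\tau_n,H_n)$-safe index $g\le(1-\gamma+\delta)n$.

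**Proof:** Put $R=Kv_n$ and $\Lambda=(\log n)^3$. Cut $\{2,\dots,n\}$ into at most $2(\log n)^2$ blocks, each of length at most $n/(\log n)^2$. Let $\mathcal B_0=\{1\}$, and let $\mathcal B_1,\dots,\mathcal B_q$ be, in order, the blocks whose total gain is at least $\Lambda$. Let $g_k$ be the last index of $\mathcal B_k$, let $\phi^k$ be its ramp, and put $\phi^{q+1}=0$.

The $k$th *gap* consists of the indices between $\mathcal B_k$ and $\mathcal B_{k+1}$, or of those in $(g_q,n]$ when $k=q$. Its total gain is at most $2(\log n)^5=o(H_n)$.

*Step 1.* We show that, for large $n$ and uniformly in $k$,
$$|w(\phi^k-\phi^{k+1})|\le2c/\Lambda\quad\text{if }g_k\text{ is not safe}. \tag{1}$$
Choose $j$ violating the definition of safety, and write $S=S(j,g_k)$ and $Q=Q(j,g_k)$. Since $m^2\tau_n=(1-\delta)R$,
$$m(S+H_n)<\{(2-2\delta)RQ\}^{1/2}.$$
Let $X'$ have drift $d_i=a_i\{(2-\delta)R/Q\}^{1/2}$ on $(j,g_k]$ and zero drift elsewhere. The energy is $(2-\delta)R$. Since $M\le m$,
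$$X'_{g_k+1}\ge X_{j+1}+mH_n+\eta(RQ)^{1/2}+\sum_{i=j+1}^{g_k}a_i\xi_i .$$
The last sum has variance $Q$, and $\{X_j\}$ is tight by Lemma 4.1. The expected total movement of $X'$ over the gap is $o(H_n)$. So, with probability tending to 1, $X'_i\ge mH_n/2$ throughout the gap.

Let $f=\Lambda(\phi^k-\phi^{k+1})$. On this event, the terms added to $d_i$ in (4.2.2) are $O(\Lambda)$ at $i=1$ and at most $1+2B$ elsewhere on the adjoining blocks. They are $O(1/H_n)$ on the gap by Assumption 2.2, and zero at all other indices. Their sum of squares is $O(n/(\log n)^2)=o(R)$. Thus the drift of $X'+f$ has energy at most $(2-\delta/2)R$ with probability tending to 1. Now (4.2.3), with $\rho=(1-\delta/4)R$, gives (1).

*Step 2.* The numbers $w(\phi^k-\phi^{k+1})$, $0\le k\le q$, add up to $1-w_{n1}$, while $(q+1)/\Lambda\to0$. By (1), some $g_k$ is safe. Let $g=g_k$ be the first such index. Then (1) also gives
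$$w(\phi^k)\to1. \tag{2}$$

*Step 3.* Suppose that $g>(1-\gamma+\delta)n$ along a subsequence of $\mathcal N$. Then $\gamma>\delta$. Choose $\omega>0$ with $(1+\omega)^2(\gamma-\delta)<(1-\omega)\gamma$. Fix a large $y$, and put
$$f=(1+\omega)yn^{-1/2}\phi^k,\qquad R'=\gamma\beta^2y^2/2 .$$
By (4.2.2), Lemma 4.1, and the smoothness of $M$, the drift of $X+f$ has energy
$$(1+\omega)^2y^2\beta^2(n-g)/n+o_P(1).$$
This is below $2(1-\omega)R'$ with probability tending to 1. By (2.3.1), $P(|T_n|>yn^{-1/2})\le e^{-R'}$ for large $n$.

If $y$ is large enough, (4.2.1) now shows that $|T_n+w(f)|\le yn^{-1/2}$ with probability at least $3/4$. Also, (2.3.1) shows that $|T_n|\le\frac12\omega yn^{-1/2}$ with probability at least $3/4$. Hence $(1+\omega)w(\phi^k)\le1+\omega/2$, contradicting (2). □

**Lemma 4.4:** Let $g$ be $(\tau,H)$-safe, with $\tau\ge1$ and $H>0$. Put $U_j=S(j,g)+H$ and $\zeta=1-(2\tau)^{-1/2}$. Then $U_i\ge\zeta U_{i-1}$ for $1\le i\le g$, and
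$$k-j\ge\zeta^2\tau\{\log(U_j/U_k)-1/2\},\qquad0\le j<k\le g. \tag{1}$$

**Proof:** Write $Q_i=Q(i,g)$ and $r_i=a_i/U_{i-1}=1-U_i/U_{i-1}$. Since $a_i^2\le Q_{i-1}$, safety gives $r_i\le1-\zeta$, which is the first assertion. It follows that $\Delta=\log(U_j/U_k)$ satisfies $\zeta\Delta\le\sum_{i=j+1}^kr_i$. Summation by parts and safety give
$$\sum_{i=j+1}^kr_i^2=\sum_{i=j+1}^k\frac{Q_{i-1}-Q_i}{U_{i-1}^2}\le\frac{Q_j}{U_j^2}+\sum_{i=j+1}^{k-1}\frac{Q_i}{U_i^2}\Big(1-\frac{U_i^2}{U_{i-1}^2}\Big)\le\frac{1+2\Delta}{2\tau}.$$
By the Cauchy–Schwarz inequality, $k-j\ge\zeta^2\tau\Delta^2/(\Delta+1/2)$, which implies (1). □

In the following deterministic lemma, $t_i$ may be read as the time at which the $i$th restart is completed, and $x_i$ as its height.

**Lemma 4.5:** Let $0=t_0<t_1\le t_2\le\cdots$ be finite, put $t_\infty=\infty$, and let $x_1,x_2,\ldots\ge0$. With $\min\emptyset=\infty$, define
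$$\nu_i(x)=\min\{k>i:x_k\ge x\},\qquad F_i(x)=\int_0^xt_{\nu_i(y)}\,dy .$$
If
$$t_i-t_{i-1}\ge F_i(x_i)\quad\text{for all }i\ge1, \tag{1}$$
then $x_1\le1/4$.

**Proof:** Fix $A\in[0,1]$ and put $\psi(x)=\{A(1-A)-x\}^+$. Suppose that $1\le i<k$, that $0\le x\le\min(x_i,x_k)$, and that $x_j\le x$ for $i<j<k$. We claim that
$$(1-A)t_i-F_i(x)\le\psi(x)t_k+(1-A)(t_{k-1}-At_k)^+. \tag{2}$$

Use induction on $k-i$. If $k=i+1$, then $F_i(x)=xt_k$ and (2) is immediate. Otherwise, let $j$ maximize $x_j$ over $i<j<k$. We have
$$F_i(x)=F_i(x_j)+(x-x_j)t_k,\qquad\psi(x_j)-(x-x_j)\le\psi(x).$$
So it suffices to treat $x=x_j$. Write $\psi=\psi(x_j)$ and $W=(t_{k-1}-At_k)^+$. By (1) and the induction hypothesis for $(j,k)$,
$$t_{j-1}-At_j\le(1-A)t_j-F_j(x_j)\le\psi t_k+(1-A)W.$$
Also $t_j\le t_{k-1}\le At_k+W$. The induction hypothesis for $(i,j)$ therefore gives
$$\begin{aligned}(1-A)t_i-F_i(x_j)&\le\psi(At_k+W)+(1-A)\{\psi t_k+(1-A)W\}\\&=\psi t_k+\{\psi+(1-A)^2\}W.\end{aligned}$$
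Since $\psi+(1-A)^2\le1-A$, this proves (2).

Suppose now that $x_1>1/4+\omega$ for some $\omega>0$. If $x_i>1/4+\omega$, the finiteness of $F_i(x_i)$ forces a later $x_k$ to exceed $1/4+\omega$. So infinitely many do.

Let $i<k$ be consecutive members of $\{l:x_l\ge1/4\}$. Apply (2) with $x=1/4$ and $A=t_{k-1}/t_k$. Its right side vanishes, so by (1),
$$(1-A)t_i\le F_i(1/4)\le t_i-t_{i-1}-(x_i-1/4)t_i .$$
Thus $t_{k-1}/t_k\ge t_{i-1}/t_i+(x_i-1/4)$. These ratios are therefore unbounded, although none exceeds 1. □

4.6 **Proof of Theorem 3.1:** Suppose that $R_n(c)\ge Kv_n$ along a subsequence of $\mathcal N$, where $K>0$. Take $g$ from Lemma 4.3. Safety gives $U_0\ge a_1(2\tau_n)^{1/2}$, while $U_g=H_n$. By (4.4.1),
$$(1-\gamma+\delta)n\ge g\ge(1/2-o(1))\tau_n\log n=(1-\delta-o(1))Kn .$$
Letting $\delta\to0$ proves (3.1.1).

For (3.1.2), suppose that $R_n(c)\ge Kv_n$ for all large $n$. Let $N\to\infty$, and put $n_i=[N(1+\delta)^i]$ and $H=(\log N)^7$. Let $g_0=0$, and for $i\ge1$ let $g_i$ be the least $(\tau_{n_i},H)$-safe index. For each fixed $i$ and large $N$, Lemma 4.3 shows that $g_i$ exists and that
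$$g_{i-1}\le g_i\le(1-\gamma+\delta)n_i .$$
By a diagonal argument, we may assume that for every $i$ there are finite limits
$$\frac{g_i}N\to t_i,\qquad\frac{\log\{1+S(g_{i-1},g_i)/H\}}{\log N}\to y_i .$$
Safety of $g_1$ gives $y_1\ge1/2$. Moreover,
$$\frac{\tau_{n_k}\log N}{N}\to\lambda_k=2(1-\delta)K(1+\delta)^k\ge\kappa t_{k+1},\qquad\text{where }\ \kappa=\frac{2(1-\delta)K}{(1+\delta)(1-\gamma+\delta)} .$$

Fix $i$. For $0<y<y_i$, let $j(y)$ be the largest $j$ with $S(j,g_i)+H\ge HN^y$. For large $N$ it lies in $[g_{i-1},g_i)$. The first part of Lemma 4.4 gives $S(j(y),g_i)+H\sim HN^y$.

Let $k\ge i$ be such that $y_l<y$ for all $i<l\le k$. Then $S(g_i,g_k)=o(HN^y)$. Applying (4.4.1) to the safe index $g_k$, we obtain, for $y<y'<y_i$,
$$j(y)-j(y')\ge(\lambda_k-o(1))(y'-y)N. \tag{1}$$
Add (1) over consecutive points of a finite subset of $(0,y_i)$, choosing an admissible $k$ at each left endpoint. The left sides add up to at most $g_i-g_{i-1}$. Let $N\to\infty$, and then take the supremum of the resulting lower Riemann sums. With $k(y)=\min\{l>i:y_l\ge y\}-1$ and $\lambda_\infty=\infty$, this gives
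$$t_i-t_{i-1}\ge\int_0^{y_i}\lambda_{k(y)}\,dy\ge\kappa\int_0^{y_i}t_{k(y)+1}\,dy .$$
In particular $t_1>0$, and Lemma 4.5 applies with $x_i=\kappa y_i$. Hence $\kappa/2\le1/4$. Letting $\delta\to0$ gives $K\le(1-\gamma)/4$. □

**Lemma 4.7:** Let $h>0$ and $0\le k<g$, and put $Z_j=\sum_{i=j+1}^ga_i\{\xi_i-M(h)\}$. Then
$$X_{g+1}\le\max\Big\{X_{k+1}+Z_k,\ \max_{k\le j<g}(h+2Ba_{j+1}+Z_j)\Big\}. \tag{1}$$
For $\mu>0$ and $y\ge-\mu S(j,g)$,
$$P\Big\{\sum_{i=j+1}^ga_i(\xi_i-\mu)>y\Big\}\le\exp\Big[-\frac{\{y+\mu S(j,g)\}^2}{2Q(j,g)}\Big]. \tag{2}$$
If $y\ge0$, the right side is at most $\exp(-2y\mu/\max_{j<i\le g}a_i)$.

**Proof:** If $X_i\ge h$ for all $i$ in $(k,g]$, the first term in (1) is an upper bound. Otherwise let $j+1$ be the last index in $(k,g]$ with $X_{j+1}<h$, and sum (2.1.1) from there. Inequality (2) is the Gaussian tail bound. The last assertion follows from $(y+\mu S)^2\ge4y\mu S$ and $Q\le S\max a_i$. □

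**Lemma 4.8:** Use the cyclic gains. For every $c>0$, as $r\to\infty$,
$$P\Big(\max_{i\in I_r}|X_i|>c\Big)\le\exp\{-(1-o(1))\,2m^2b_r/L_r\}. \tag{1}$$
There are also events $\Omega_r$, with $P(\Omega_r)\ge1-1/N_r$ for large $r$, such that
$$\max_{G_r<n\le N_r}E\Big[\Big|\sum_{i=G_r+1}^n(\beta X_i-\xi_i)\Big|\,;\ \Omega_r\Big]=o(N_r^{1/2}). \tag{2}$$

**Proof:** We drop the subscript $r$ and treat upper tails. Lower tails are handled in the same way because $-M(-\infty)\ge m$.

Let $i_0=N_{r-1}+p$ and $i_1=G-p$. On $[i_0,i_1]$ we have $a_i=\bar a\exp\{-(i-i_0)/\tau\}$, where $\tau\sim2b/L$. Thus $NL^{-11/10}\le\tau\le3N/L$ and $\tau\underline a\le1$ for large $r$. For $N_{r-1}\le j<i_1$, put $s=(i_0-j-1)^+$. Comparing the geometric sums with integrals gives
$$S(j,i_1)+1\ge a_{j+1}(s+\tau),\qquad Q(j,i_1)\le a_{j+1}^2(s+1+\tau/2). \tag{3}$$
Consequently
$$\{S(j,i_1)+1\}^2/\{2Q(j,i_1)\}\ge\tau-2. \tag{4}$$
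All the gains satisfy $a_i\le Ci^{-1/2}\exp\{(\log i)^{1/2}\}$, so $Q(0,N)\le CL^{1/2}\exp(2L^{1/2})$. For $j<N_{r-1}$ and $i_0\le g\le N$, we have $S(j,g)\ge p\bar a$, and hence
$$S(j,g)^2/Q(j,g)\ge\eta NL^{-3/4}. \tag{5}$$
This is of larger order than $\tau$.

Apply Lemma 4.7 with $k=0$, $g=i_1$, and $h=L^{1/4}$. If $X_{i_1+1}>3h$, then some $Z_j$ exceeds $h$. Since $M(h)\to m$, (4) and (5) give
$$P(X_{i_1+1}>3L^{1/4})\le N\exp\{-(1-o(1))m^2\tau\}.$$
Next apply Lemma 4.7 with $k=i_1$, $G\le g\le N$, and $h=c/3$. Suppose that $X_{i_1+1}\le3L^{1/4}$ and $X_{g+1}>c$. Then either some $Z_j$ exceeds $c/3$, or $Z_k>-3L^{1/4}$. The first event has probability at most $N\exp(-\eta/\underline a)$. Because $S(k,g)\ge p\underline a\sim DL^{3/8}$, the second has probability at most $\exp(-\eta p)$. Both $1/\underline a$ and $p$ are of larger order than $\tau$, so a union bound proves (1).

Let $\Omega_r$ be the event that $|X_i|\le1$ for $i_0<i\le N+1$. Apply Lemma 4.7 with $k=0$ and $h=1/3$, using (5) for $j<N_{r-1}$ and the bound $\exp(-\eta/\bar a)$ for the other $j$. This gives $P(\Omega_r)\ge1-1/N$.

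Let $V_i=E[X_i^2;\ |X_l|\le1\text{ for }i_0<l\le i]$. Since $xM(x)\ge\eta x^2$ on $[-1,1]$ and $M$ is Lipschitz, $V_{i+1}\le(1-\eta a_i)V_i+a_i^2$. So for $G\le g\le N$,
$$V_{g+1}\le e^{-\eta S(i_0,g)}+\sum_{j=i_0+1}^ga_j^2e^{-\eta S(j,g)}.$$
The first term is $o(\underline a)$ by (3). The terms with $j>i_1$ contribute $O(\underline a)$. For $j\le i_1$ we have $S(j,i_1)\ge\tau a_j/2-1$, so those terms contribute at most $CN\tau^{-2}\exp(-\eta p\underline a)=o(\underline a)$. Thus $V_{g+1}=O(\underline a)$.

Finally, on $\Omega_r$, summing (2.1.1) gives
$$\sum_{i=G+1}^n(\beta X_i-\xi_i)=\frac{X_{G+1}-X_{n+1}}{\underline a}+O\Big(\sum_{i=G+1}^nX_i^2\Big).$$
The expectation in (2) is therefore $O(\underline a^{-1/2}+N\underline a)=o(N^{1/2})$. □

4.9 **Proof of Theorem 3.2 and Corollary 3.3:** In each case $T_n$ is the mean of the $X_i$ over a set
$$J_n=[1,n]\cap\bigcup_{r\ge r(n)}I_r .$$
Here $r(n)\to\infty$, and every cycle used will have $N_r=O(n)$ and $b_r\ge n/\log n$. By (4.8.1),
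$$R_n(c)/v_n\ge(1-o(1))\min b_r/n, \tag{1}$$
where the minimum is over the cycles used. By (4.8.2) and the geometric growth of $N_r$,
$$\beta|J_n|T_n=\sum_{i\in J_n}\xi_i+o_P(n^{1/2}). \tag{2}$$
Hence the efficiency is at least $\gamma$ whenever $|J_n|\ge(\gamma-o(1))n$.

(a) Choose $G_r$ as in Definition 2.5 with $b_r/N_r\to1-\gamma$, and take $J_{N_r}=I_r$. Then $|I_r|/N_r\to\gamma$. Use (1), (2), and (3.1.1).

(b) For large $r$, let $G_r=[\{2/(1-\gamma)\}^r]$ and $N_r=G_r+[\gamma G_{r+1}]+1$. Define $r=r(n)$ by $G_r<(1-\gamma)n\le G_{r+1}$. Then $n\le N_{r+1}$ for large $n$. The size of $J_n$ is

- $n-G_r$ if $n\le N_r$;
- at least $\gamma G_{r+1}$ if $N_r<n\le G_{r+1}$;
- at least $\gamma G_{r+1}+n-G_{r+1}$ if $n>G_{r+1}$.

In all cases $J_n$ is nonempty and $|J_n|\ge\gamma n$. Also $b_r$ is eventually increasing, and
$$b_r\sim(1-\gamma)^2G_{r+1}/4\ge(1-\gamma)^3n/4 .$$

(c) Put $\omega_n=u_n/v_n$. Choose $\delta_n\downarrow0$ with $\delta_n\ge(\log n)^{-1/10}$ and $\delta_{2n}\ge\omega_n^{1/3}$. For large $r$, let $N_r=2^r$ and $b_r=[\delta_{N_r}N_r]+1$. Use the cycles with $N_r\ge\delta_nn$. Then $|J_n|\sim n$, so (2) gives the normal limit. Each cycle used has $b_r\ge\delta_{2n}^2n\ge\omega_n^{2/3}n$, so (1) gives $R_n(c)/u_n\to\infty$.

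Equation (3.3.1) follows from (3.1.2) and part (b), both with $\gamma=0$. The rest of the corollary follows from (3.1.1) with $\gamma=1$ and from part (c). □

4.10 **Proof of Theorem 3.4:** (a) Suppose that $n^{-4/5}R_n(c)\to\infty$. Fix $K>0$ and put $\ell=[Kn^{4/5}]$. Cut $\{2,\dots,n\}$ into $q\le n/\ell$ blocks with lengths between $\ell$ and $2\ell$, and let $\phi^1,\dots,\phi^q$ be their ramps. Let $\phi^0$ be the ramp of $\{1\}$, and put $\phi^{q+1}=0$.

Each of the $q$ blocks has total gain at least $\ell a_n$. By (4.2.2), adding any one of
$$\min(\ell a_n,4c)(\phi^0-\phi^1),\qquad\ell a_n(\phi^k-\phi^{k+1})\quad(1\le k\le q)$$
to $X$ produces a drift of energy $O(\ell)=o(R_n(c))$. Summing the resulting bounds (4.2.3) gives
$$1-w_{n1}\le\frac12+\frac{2c(q+1)}{\ell a_n}.$$
Thus $\limsup n^{3/5}a_n\le4c/K^2$. As $K$ is arbitrary, $S(0,n)=o(n^{2/5})$.

Now let $X'$ have drift $d_1=n^{2/5}$ and $d_i=0$ for $i>1$. With probability tending to 1, $X_i'\ge a_1n^{2/5}/2$ for $2\le i\le n$. By Assumption 2.2, the drift of $X'+3c\phi^0$ then has energy $O(n^{4/5})$. So (4.2.3) gives $3c(1-w_{n1})\le2c$, a contradiction.

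(b) It suffices to treat the upper tail. Put $k=[n/4]$ and $\mu=M(c/4)$. Since $\Sigma a_i^2<\infty$ and $S(k,[n/2])$ has order $n^{2/5}$, Lemma 4.7 shows that $X_{k+1}\le\mu S(k,[n/2])/2$ outside an event of probability at most $\exp(-\eta n^{4/5})$.

For $z\in\mathbb R^n$, let $F(z)$ be the mean, over $n/2<g\le n$, of
$$\max_{k\le j\le g}\sum_{i=j+1}^ga_i(z_i-\mu/4).$$
Outside the exceptional event, (4.7.1) gives $T_n\le c/2+F(z)+F(u)$ whenever $\xi=z+u$. By (4.7.2), $P\{F(\xi)\le c/4\}\to1$.

Borell's (1975) inequality states that the closed Euclidean $t$-neighborhood of a set of standard Gaussian measure at least $1/2$ has measure at least $\Phi(t)$. So, with probability at least $1-e^{-R}$, we can write $\xi=z+u$ with $F(z)\le c/4$ and $\Sigma u_i^2\le2R$.

The gains on $(k,n]$ are comparable to $a_n$. By the Cauchy–Schwarz inequality, a sum in the definition of $F(u)$ is negative when $g-j>CR$. Otherwise, since $u_i-\mu/4\le u_i^2/\mu$, it is at most $Ca_n\sum_{g-CR<i\le g}u_i^2$. Hence $F(u)\le Ca_nR^2/n$. This is below $c/4$ when $R$ is a small multiple of $n^{4/5}$.

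(c) Let $X'$ have drift $d_1=y$ and $d_i=0$ for $i>1$, with $y$ large. Then $X'_i-X_i\ge a_1y-2BS(0,i)\ge a_1y/2$ for $2\le i\le\eta y^{1/(1-\alpha)}$. Afterwards $X_i'\ge X_i$, because $x-a_iM(x)$ is nondecreasing for large $i$.

If $y$ is a large multiple of $n^{(1-\alpha)/(2-\alpha)}$, the two means therefore always differ by more than $2c$. By (4.2.1) with $R=y^2$ and $\rho=y^2/2$, this forces $R_n(c)<y^2$ for large $n$. □

4.11 **Proof of Proposition 3.5:** Let $V(x)=(1+x^2)^{1/2}$. Taylor's theorem gives
$$V(X_{i+1})\le V(X_i)-a_i\dot V(X_i)M(X_i)+Ca_i^2+\Delta_i,$$
where $\Delta_i$ is $V(X_{i+1})$ minus its conditional mean given the past. As $\Delta_i$ is an $a_i$-Lipschitz function of $\xi_i$, Gaussian concentration bounds its conditional moment generating function by $\exp(s^2a_i^2/2)$.

The product $\dot VM$ is nonnegative, and it is bounded away from 0 outside $[-c,c]$. If $|\tilde X_n|>c$, at least half the iterates lie outside that interval. Since $Q(0,n)=O(n^{1/3})$, summation then gives $\sum_{i\le n}\Delta_i\ge\eta n^{2/3}$. By Chernoff's bound this has probability at most $\exp(-\eta n)$. □

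## 5. DISCUSSION AND SUMMARY

For a bounded regression function satisfying 2.2 and Gaussian errors, we have found the best large-deviation exponent available to any weighted average of an RM process. An efficient average cannot attain even its order, although it can come arbitrarily close in order.

The logistic curve and normal errors of Ruppert's Monte Carlo study satisfy our assumptions. Consider the recursion (2.1.1) with his value $\alpha=.6$. The arithmetic mean has exponent $O(n^{4/7})$. Discarding the first half of the iterates raises the order to $n^{4/5}$, which no nonincreasing gains can improve at all large $n$. Cyclic gains raise it to $n/\log n$.

The results are asymptotic, and no claim is made for moderate sample sizes. They do not cover bounded errors, projection onto a known interval, or data-dependent gains and weights. In particular, they do not cover the least-squares estimator or the truncated, slope-scaled algorithm that Ruppert simulated.

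One constant remains undetermined. When an efficiency $0<\gamma<1$ is required at all sample sizes, we have shown only that the best value of $\liminf R_n(c)/v_n$ lies between $(1-\gamma)^3/4$ and $(1-\gamma)/4$.
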